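# Self-calibration of Wasserstein-robust posterior estimation in high-dimensional location models

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust training has been proposed as a way to make neural posterior estimation conservative. Its guarantees do not give the sign of the coverage error, and its Wasserstein radius $\varepsilon$ is tuned on held-out simulations. We show that one training statistic can settle both questions.

We consider a scalar parameter, posterior models with a location linear in $k$ features and a freely learned log-concave shape, and $n$ simulations with $k/n\to\gamma\in(0,1)$. The features consist of a fixed number of unknown informative directions and Gaussian noise. Let $\Omega$ be the root mean square gradient of the fitted log-posterior, and put $T=\varepsilon\Omega+\varepsilon^2-k/n$, omitting $\varepsilon^2$ if only parameters are transported.

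Our results are asymptotic and concern global minimisers of the exact robust objective. If $T\ge0$, the robust value bounds the population risk, even under misspecification. For log-concave simulators, $T=0$ gives exact expected coverage at all levels, and $T>0$ gives strictly conservative coverage at every level. These two statements require a smoothness condition if observations are transported. If they are not, no such condition is needed, and $T<0$ implies undercoverage at some level. Minimising a penalised training objective produces a radius with $T=0$.

## 1 Introduction

Neural posterior estimation (NPE) fits a conditional density to simulated pairs of parameters and data. When simulations are scarce relative to the number of fitted weights, its credible regions tend to undercover (Hermans et al., 2022). Conformal methods repair the regions using further simulations (Patel et al., 2023). One would like the training objective itself to prevent the problem.

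Laplante et al. (2026) propose DRO-NPE, which minimises the worst-case log loss over a Wasserstein ball around the simulations. They prove that the robust value bounds the population risk, and hence their miscalibration metrics, when the ball contains the true distribution. Two questions remain. The metrics are two-sided, so the bound does not say whether the posterior is conservative. The theoretical radius is also much too large to use, so they select $\varepsilon$ by validation, at 13–16 times the cost of one fit.

We answer both questions in a model of the low-simulation regime, where the number $k$ of weights is proportional to the number $n$ of simulations. Overfitting then has a non-vanishing effect on coverage. The true joint distribution is at distance at least of order $\sqrt k$ from the sample, far outside any ball of bounded radius. The parameter is scalar, the location is linear in the features, and all but a fixed number of feature directions are Gaussian noise.

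We make three contributions. First, we rewrite exact DRO-NPE with a log-concave shape as a rank regression with a gradient penalty and no remainder (Proposition 3.1). Second, we give a condition, computable from the training fit, under which the robust value asymptotically bounds the population risk without any assumption of correct specification (Theorem 4.1(a)). Third, for log-concave simulators we show that the equation

$$\varepsilon\,\Omega+\varepsilon^2=k/n$$

makes the learned density converge to the density of the *test* residuals, and that a larger left side makes every level conservative (Theorem 4.1(b,c)). This holds for the ball of Laplante et al. under a smoothness condition. For a ball that transports parameters only, the equation is $\varepsilon\Omega=k/n$, no smoothness is required, and a smaller left side forces undercoverage at some level (Theorem 4.1(d)).

The closest earlier results are of three kinds.

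- **Radius selection.** Blanchet et al. (2019) and Gao (2023) obtain radii that avoid the curse of dimensionality. Aolaritei et al. (2022) compute the proportional-regime estimation error of Wasserstein-robust regression with a prescribed loss. These works do not address the coverage of a learned density.
- **Proportional asymptotics.** Bai et al. (2021) prove undercoverage for quantile regression. El Karoui et al. (2013) relate training and leave-one-out residuals for a fixed convex loss, and that relation is the idea behind our result. Patil et al. (2022) and Bellec and Koriyama (2023) estimate test errors from training data for ridge regression and for prescribed families of losses.
- **Learning the shape.** Dümbgen et al. (2011) prove consistency of regression with a learned log-concave error density when $k/n\to0$. Feng et al. (2024) learn an optimal convex loss in fixed dimension.

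Here the loss is learned nonparametrically from the same overfitted sample, and it is also the posterior whose coverage we study.

## 2 Background

**Posterior estimation and coverage.** Let $P$ be the joint law of a parameter $\theta\in\mathbb R$ and an observation $x\in\mathbb R^k$. Nuisance parameters are absorbed into the simulator. Let $P_n$ be the empirical law of $n$ independent simulations. We use the posterior models

$$q(\theta\mid x)=f(\theta-\beta\cdot x),\qquad \beta\in\mathbb R^k,\quad f\text{ a log-concave density}.$$

Their risk is $\mathcal L(q;P)=\mathbb E_P[-\log q(\theta\mid x)]$. The highest density region at level $1-\alpha$ is $\beta\cdot x+R_\alpha$, where $R_\alpha$ is a shortest interval of $f$-mass $1-\alpha$. Its expected coverage is

$$C_\alpha(q)=P(\theta-\beta\cdot x\in R_\alpha).$$

This probability is over a fresh pair, with the training set held fixed. We write $H(f)=-\int f\log f$ for entropy and $I(f)=\int f'^2/f$ for Fisher information.

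**Robust training.** We treat two ambiguity sets $\mathcal A_\chi(P_n;\varepsilon)$. For $\chi=1$ it is the Euclidean 2-Wasserstein ball of Laplante et al. For $\chi=0$ the cost is the same, but $x$ may not be moved. The robust value is

$$V_n(\varepsilon)=\min_{\beta,f}\ \sup_{\tilde P\in\mathcal A_\chi(P_n;\varepsilon)}\mathcal L(q;\tilde P).\tag{1}$$

A *fit* $\hat q=(\hat\beta,\hat f)$ is any global minimiser.

**Assumption 2.1.** We have $k/n\to\gamma\in(0,1)$ and $x=O(g,w)$. The pair $(\theta,g)\in\mathbb R^{1+j}$ has a fixed law with a density and finite second moments, and $w\sim N(0,I_{k-j})$ is independent of it. The unknown deterministic matrix $O$ is orthogonal if $\chi=1$, and is any invertible matrix if $\chi=0$.

This covers $x=Ah+N(0,I_k)$, where $h\in\mathbb R^j$ is the square-integrable output of any stochastic simulator, $A^\top A$ is fixed and invertible, and the prior has a density and finite variance. The true posterior may be multimodal, heteroscedastic and nonlinear in $x$.

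**Assumption 2.2.** The density of $(\theta,g)$ is log-concave. Moreover, $\omega\ge0$ is such that $p(\theta\mid g)\exp(\theta^2/2\omega^2)$ is positive and log-convex in $\theta$ for every $g$. The value $\omega=0$ is always allowed and imposes no smoothness.

Examples are the model above with $h$ linear in parameters that have a log-concave prior, such as a uniform prior on a box, and Gaussian-design regression with log-concave errors. Even here the posterior need not be a location family.

## 3 A quantile perspective on the robust objective

Let $\mu_\beta$ be the empirical law of the residuals $\theta_i-\beta\cdot x_i$. The residual map sends $\mathcal A_\chi(P_n;\varepsilon)$ onto the Wasserstein ball around $\mu_\beta$ of radius

$$\rho=\varepsilon\sqrt{1+\chi|\beta|^2}.$$

One inclusion holds because the map is Lipschitz. The other follows by moving points in the direction $(1,-\chi\beta)$.

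Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Let $\mathcal J$ be the set of nonzero concave functions in $H^1_0(0,1)$. For $J\in\mathcal J$ we always write $\varphi=-J'$. For nondecreasing $r\in L^2(0,1)$, define

$$F(J,r,\rho)=\langle\varphi,r\rangle+\rho\|\varphi\|-\int_0^1\log J-1.$$

**Proposition 3.1.** *Let $\mu$ have quantile function $r\in L^2$, and let $\rho>0$. Then*

$$\min_{f\text{ log-concave}}\ \sup_{W_2(\nu,\mu)\le\rho}\int-\log f\,d\nu=\min_{J\in\mathcal J}F(J,r,\rho).$$

*Both minimisers are unique. The density $f$ has the mean of $\mu$, and its quantile function satisfies $Q_f'=1/J$. The minimum equals $H(f)=-\int\log J$, and*

$$I(f)=\|\varphi\|^2,\qquad\langle\varphi,r\rangle+\rho\|\varphi\|=1.\tag{2}$$

*With $\tau=\rho/\|\varphi\|\ge\rho^2$, the law with quantile function $r+\tau\varphi$ is a worst case. Every $\nu$ with a finite second moment satisfies*

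$$\int-\log f\,d\nu\le H(f)+\frac{W_2^2(\nu,\mu)-\rho^2}{2\tau}.\tag{3}$$

The proof is in Appendix A. The term $\langle\varphi,r\rangle$ is the rank dispersion of Jaeckel (1972), whose Wasserstein robustification is known to be a norm penalty (Wozabal, 2014). Density-quantile functions such as $J$ are also used by Feng et al. (2024). The resulting objective is convex in $J$ and in $\beta$ separately.

## 4 A training statistic for conservativeness

For a fit at radius $\varepsilon$, put

$$\Omega_n=\sqrt{(1+\chi|\hat\beta|^2)\,I(\hat f)},\qquad T_n=\varepsilon\,\Omega_n+\chi\varepsilon^2-\frac kn.$$

Thus $\Omega_n$ is the root mean square gradient of $\log\hat q$ in the transported variables, with $\theta$ drawn from $\hat q$. Let $\hat p$ be the true density of a fresh residual $\theta-\hat\beta\cdot x$. Let $\hat\nu^\star$ be the worst-case residual law from Proposition 3.1. The smoothness condition we need is

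$$\chi\,\varepsilon^2\sqrt{1+|\hat\beta|^2}\le\omega\,(k/n-\chi\varepsilon^2).\tag{4}$$

It holds automatically when $\chi=0$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds. Take any fits at possibly data-dependent radii $\varepsilon_n$ that lie in a fixed compact subset of $(0,\infty)$. Hypotheses are only required to hold with probability tending to one.*

*(a) If $T_n\ge-o_P(1)$, then*

$$\mathcal L(\hat q;P)\le V_n(\varepsilon_n)+o_P(1).$$

*Moreover, $\int h\hat p\le\int h\,d\hat\nu^\star+o_P(1)$ uniformly over convex 1-Lipschitz functions $h$.*

*Suppose also that Assumption 2.2 and (4) hold, and fix $\delta\in(0,1/2)$.*

*(b) If $T_n=o_P(1)$, then each of the following tends to zero in probability:*

$$\int|\hat f-\hat p|,\qquad\sup_{\alpha\in(0,1)}|C_\alpha(\hat q)-(1-\alpha)|,\qquad V_n(\varepsilon_n)-\mathcal L(\hat q;P).$$

*(c) If $T_n\ge\delta$, then with probability tending to one, $C_\alpha(\hat q)>1-\alpha$ for all $\alpha\in[\delta,1-\delta]$.*

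*(d) If $\chi=0$ and $T_n\le-\delta$, then with probability tending to one, $\mathcal L(\hat q;P)>V_n(\varepsilon_n)$ and $C_\alpha(\hat q)<1-\alpha$ for some $\alpha$.*

Part (a) supplies the risk bound from which Laplante et al. deduce their miscalibration bounds, now under a checkable condition. Part (b) shows that the condition has no slack. Since $\hat f-\hat p\to0$ in $L^1$, it also calibrates equal-tailed intervals and the posterior rank of $\theta$.

**Why the adversary reproduces the test set.** The following is the intuition behind the proof. The adversary moves a training residual $r$ to $r+\tau\varphi$, along the gradient of the loss. Leaving that point out of the fit moves it in the same direction, to $r+\kappa\varphi$, where $\kappa$ is a leverage (El Karoui et al., 2013). When $\tau=\kappa$, the density is in effect fitted to unseen residuals.

The leverage is not observed. However, $\varepsilon\Omega$ and the degrees of freedom per sample are, roughly, the same increasing function evaluated at $\tau$ and at $\kappa$. The main difficulty is that a learned loss can have corners, at which training residuals pile up and this picture fails. Appendix C treats these cases.

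**Selecting $\varepsilon$.** For fixed $\delta\in(-\gamma,1-\gamma)$, let

$$\hat\varepsilon_\delta\in\operatorname*{arg\,min}_{\varepsilon>0}\Big\{V_n(\varepsilon)+\frac{\chi\varepsilon^2}{2}-\Big(\frac kn+\delta\Big)\log\varepsilon\Big\}.\tag{5}$$

This makes $\varepsilon$ one more trainable parameter.

**Corollary 4.2.** *Suppose Assumption 2.1 holds.*

*(i) With probability tending to one, $\hat\varepsilon_\delta$ exists, lies in a fixed compact subset of $(0,\infty)$, and gives $T_n=\delta$ exactly. In particular, Theorem 4.1(a) applies at $\hat\varepsilon_0$.*

*(ii) Under Assumption 2.2, Theorem 4.1(b) applies at $\hat\varepsilon_0$ if $\chi=0$. If $\chi=1$, condition (4) at this radius is equivalent to $\hat\varepsilon_0^2\le\omega^2I(\hat f)$. It holds with probability tending to one whenever $\sqrt\gamma\,(\sqrt\gamma+\operatorname{sd}\theta)<\omega$.*

*(iii) Let $\chi=0$ and $\theta=b\cdot g+\xi$, with $g$ standard Gaussian and $\xi$ independent with a log-concave density. At $\hat\varepsilon_0$, the error $\mathbb E_P(\hat\beta\cdot x-b\cdot g)^2$ tends in probability to $s_*^2$, where $s_*$ is the unique positive solution of*

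$$s_*^2\,I(\xi+s_*Z)=\gamma,\qquad Z\sim N(0,1).$$

The limit in (iii) is the optimal error of convex M-estimation, found by Bean et al. (2013) for a known error law. In this model, calibration therefore costs no estimation accuracy relative to that benchmark.

For orientation, take $\chi=0$ and restrict $f$ to be Gaussian. The fit is then least squares with standard deviation $R+\varepsilon$, where $R$ is the training root mean square error. The equation $T_n=0$ gives $R+\varepsilon=R/(1-k/n)$, which is generalised cross-validation (Craven and Wahba, 1979). Rule (5) extends that correction from a variance to an entire unknown density.

## 5 Conclusion

For high-dimensional location models with Gaussian noise features, the sign of $\varepsilon\Omega+\chi\varepsilon^2-k/n$ certifies the robust risk bound. For log-concave simulators satisfying (4), its zero gives exact calibration and positive values give conservativeness at every level.

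The results are asymptotic, and coverage is averaged over observations. They concern a scalar parameter and global minimisers of the exact objective (1). We do not analyse the first-order surrogate implemented by Laplante et al., give an algorithm guaranteed to find a global minimiser, or report experiments. Joint regions for several parameters and learned nonlinear features remain open.

# Appendix

Appendix A proves the quantile formulation. Appendix B reduces the fits to a deterministic problem, which Appendix C analyses. Appendix D proves the main results. After a change of variables in $\beta$, we may take $O=I$ throughout.

## A Theory: the quantile formulation

If $G\in H^1_0(0,1)$ is nonnegative and $r\in L^2$ is nondecreasing, then

$$\langle-G',r\rangle=\int G\,dr.\tag{6}$$

The boundary terms vanish because $G(u)=o(\sqrt u)$ and $r(u)=O(u^{-1/2})$ near $0$, and similarly near $1$. Consequently, if $J_1\le J_2$ in $H_0^1$ and $J_1$ is concave, then

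$$\|J_2'\|^2-\|J_1'\|^2\ge\|J_2'-J_1'\|^2.\tag{7}$$

Every $J\in\mathcal J$ satisfies

$$(\max J)\min(u,1-u)\le J(u)\le\max J\le\|\varphi\|.\tag{8}$$

**Lemma A.1 (Contact).** *Let $A,B,C$ be integrable and nondecreasing on $(0,1)$, with $A$ locally Lipschitz. Suppose that $G(u)=\int_0^u(A-B-C)$ is nonnegative and vanishes on $S=\operatorname{supp}dB\subset(0,1)$. Then $A=B+C$ on $S$, the function $A-B$ is nondecreasing, and $B$ is locally Lipschitz.*

*Proof.* Each $u\in S$ minimises $G$, so

$$(A-B-C)(u-)\le0\le(A-B-C)(u+).$$

Since $B$ and $C$ can only jump upwards, neither jumps at $u$, and $A(u)=B(u)+C(u)$. Hence $A-B$ is continuous, equals $C$ on $S$, and is nondecreasing on each component of the complement of $S$. It is therefore nondecreasing, which gives $0\le dB\le dA$. ∎

### Proof of Proposition 3.1

*The minimiser $J$.* By (6) and (8), $F\ge\rho\|\varphi\|-\log\|\varphi\|-1$. Also, $F$ is strictly convex and weakly lower semicontinuous in $J$. It therefore has a unique minimiser in $\mathcal J$.

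Put $\tau=\rho/\|\varphi\|$ and $Y=r+\tau\varphi$. Varying the scale of $J$ gives $\langle\varphi,Y\rangle=1$. This is the second identity in (2). It shows that the minimum is $-\int\log J$ and that $\tau\ge\rho^2$.

*The density $f$.* Let $Q_f$ be the primitive of $1/J$ with $\int Q_f=\int r$. It lies in $L^2$ by (8). It is the quantile function of a density $f=e^{-\ell}$ with $f\circ Q_f=J$ and $\ell'\circ Q_f=\varphi$. Thus $f$ is log-concave, $H(f)=-\int\log J$ and $I(f)=\|\varphi\|^2$.

Vary $J$ in the concave direction $v\mapsto\min(u,v)-uv$. By (6), this gives

$$G(u):=\int_0^u(Q_f-Y)\ge0.$$

Moreover, $\int G\,d\varphi=\langle Y-Q_f,\varphi\rangle=1-1=0$. These conditions are a quantile analogue of Theorem 2.7 of Dümbgen et al. (2011). Lemma A.1 yields

$$Q_f=r+\tau\varphi\ \text{ on }\operatorname{supp}d\varphi,\qquad Q_f-\tau\varphi\text{ is nondecreasing},\tag{9}$$

and $\varphi$ is locally Lipschitz. By (9), $\ell'$ is $1/\tau$-Lipschitz. Since $J(0)=J(1)=0$, the support of $f$ must then be $\mathbb R$.

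On a component of the complement of $\operatorname{supp}d\varphi$, monotonicity and (9) place $Y$ in the closure of the image of that component under $Q_f$. There $\ell$ is affine. Hence, everywhere,

$$\ell'(Y)=\varphi,\qquad\ell(Y)=\ell(Q_f)+\varphi\,(Y-Q_f).$$

In particular, $\int\ell(Y)=H(f)$. Smoothness of $\ell$ gives, for all $y\in\mathbb R$,

$$\ell(y)\le\ell(Y)+\varphi\,(y-Y)+\frac{(y-Y)^2}{2\tau}=\ell(Y)+\frac{(y-r)^2-\tau^2\varphi^2}{2\tau}.$$

Substituting the quantile function of $\nu$ for $y$ proves (3). So the robust loss of $f$ is $H(f)$, and it is attained by the law of $Y$.

*Other densities.* Let $\tilde f=e^{-\tilde\ell}$ be log-concave with finite robust loss. The ball allows a fraction of $\mu$ of order $(1+y^2)^{-1}$ to be moved to $y$. Hence $\tilde\ell$ grows at most quadratically, and $\tilde J=\tilde f\circ Q_{\tilde f}$ belongs to $\mathcal J$. Bounding $\tilde\ell(Y)$ below by the tangent at $Q_{\tilde f}$ gives

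$$\int\tilde\ell(Y)\ge F(\tilde J,Y,0).$$

The strictly convex functionals $F(\cdot,Y,0)$ and $F(\cdot,r,\rho)$ have the same value and directional derivatives at $J$. The right side is therefore at least $H(f)$, with equality only if $\tilde J=J$.

In that case $\tilde f=f(\cdot-c)$ for some $c$. If $c\ne0$, the equality $\int\ell(Y-c)=\int\ell(Y)$ forces $\ell$ to be affine between $Y-c$ and $Y$ almost everywhere. Then $\varphi$ takes values in a countable set almost everywhere. This is impossible for a nonconstant locally Lipschitz function. ∎

## B Theory: the high-dimensional limit

Write $\beta=(t,\mathbf u)\in\mathbb R^j\times\mathbb R^{k-j}$ and $s=|\mathbf u|$. A fresh residual has the law $\nu_{t,s}$ of $\theta-t\cdot g+sZ$, where $Z\sim N(0,1)$ is independent. Let $Q_{t,s}$ be its quantile function, and let $r_\beta$ be that of $\mu_\beta$.

A *configuration* is a tuple $(t,s,J,r)$ with $s\ge0$, $J\in\mathcal J$, $r$ nondecreasing, and

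$$\|r-Q_{t,s}\|\le\sqrt\gamma\,s.\tag{10}$$

Its value is $F(J,r,\rho)$, where $\rho=\varepsilon\sqrt{1+\chi(|t|^2+s^2)}$. Let $V(\varepsilon)$ be the infimum of these values. It is finite and concave in $\varepsilon>0$.

We use the Gaussian min-max theorem (Gordon, 1985; Thrampoulidis et al., 2015; see Miolane and Montanari, 2021, for the form with auxiliary variables). Let $W,z,h$ have independent standard Gaussian entries. Let $(\mathbf u,y')$ and $v$ range over compact sets, and let $\Xi$ be continuous. Define

$$\Phi=\min_{\mathbf u,y'}\max_v\{v\cdot W\mathbf u+\Xi\},\qquad\Phi'=\min_{\mathbf u,y'}\max_v\{|\mathbf u|\,z\cdot v+|v|\,h\cdot\mathbf u+\Xi\}.$$

Then $\mathbb P(\Phi<c)\le2\,\mathbb P(\Phi'\le c)$. If the sets are convex and $\Xi$ is convex–concave, then also $\mathbb P(\Phi>c)\le2\,\mathbb P(\Phi'\ge c)$.

Below, $W$ has rows $-w_i$, and we condition on the pairs $(\theta_i,g_i)$. Part (i) of the next lemma is a version of the Wasserstein outer bound of Montanari and Zhou (2022).

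**Lemma B.1.**

*(i) The following quantity tends to zero in probability:*

$$\zeta_n=\sup_\beta\frac{(\|r_\beta-Q_{t,s}\|-\sqrt\gamma\,s)_+}{\sqrt{1+|\beta|^2}}.$$

*(ii) There is a constant $c_0>0$ such that $\zeta_n\le c_0$ implies, for all $\beta$ and $\rho>0$,*

$$\min_JF(J,r_\beta,\rho)\ge\max\big\{\log\big(c_0\sqrt{1+|\beta|^2}\big),\ \log\rho\big\}.$$

*(iii) For each configuration, $V_n(\varepsilon)\le F(J,r,\rho)+o_P(1)$, with an error that does not depend on $\varepsilon$.*

*Proof.* (i) After rescaling, it suffices to consider residual vectors $y+W\mathbf u$, where $y_i=t_0\theta_i-t\cdot g_i$ and $(t_0,t,\mathbf u)$ is a unit vector. Fix $(t_0,t,s)$ and let $\nu$ be the corresponding population law. Let $\mathcal K$ be the compact set of vectors of norm at most $M\sqrt n$ whose empirical law is at distance at least $\sqrt\gamma s+\delta$ from $\nu$.

Apply the theorem with $|\mathbf u|=s$, $y'\in\mathcal K$, $|v|\le1$ and $\Xi=v\cdot(y-y')$. Then

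$$\Phi=\min_{|\mathbf u|=s}\operatorname{dist}(y+W\mathbf u,\mathcal K),\qquad\Phi'=\big(\operatorname{dist}(y+sz,\mathcal K)-s|h|\big)_+.$$

The empirical law of $y+sz$ tends to $\nu$ in $W_2$, and $|h|/\sqrt n\to\sqrt\gamma$. So with probability tending to one, $\Phi'>\delta\sqrt n/2$, and hence $\Phi>0$.

The matrix with rows $(\theta_i,g_i,w_i)$ has operator norm at most $M\sqrt n$ with probability tending to one, for a suitable constant $M$. This makes the norm restriction harmless. It also makes the distances uniformly Lipschitz in $(t_0,t,s)$, so a finite net completes the proof.

(ii) We claim that $\int\min(u,1-u)\,dr_\beta\ge c_0\sqrt{1+|\beta|^2}$. If no $c_0$ worked, Helly's theorem would give rescaled quantile functions tending almost everywhere to a constant, with $(t_0,t,s)$ tending to a unit vector. Fatou's lemma would then give

$$\operatorname{Var}(t_0\theta-t\cdot g)+s^2\le\gamma s^2.$$

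This is impossible because $\gamma<1$ and $(\theta,g)$ has a density.

By the claim, (2), (6) and (8), the minimising $J$ satisfies $\max J\le1/(c_0\sqrt{1+|\beta|^2})$ and $\max J\le1/\rho$. The minimum is $-\int\log J$, which proves (ii).

(iii) Let $\mathcal V$ be the convex hull of the permutations of the vector $\big(\int_{(i-1)/n}^{i/n}\varphi\big)_{i\le n}$. With $y_i=\theta_i-t\cdot g_i$, the rearrangement inequality gives

$$\langle\varphi,r_\beta\rangle=\max_{v\in\mathcal V}v\cdot(y+W\mathbf u).$$

Apply the convex form of the theorem on $\{|\mathbf u|\le s\}$. Let $y'$ consist of the $n$ block averages of $r$, ordered like $y+sz$. Choose $\mathbf u=-sh/|h|$ and use $|v|\le\|\varphi\|/\sqrt n$. By (10),

$$\Phi'\le\max_{v\in\mathcal V}v\cdot y'+\frac{\|\varphi\|}{\sqrt n}\big(|y+sz-y'|-s|h|\big)_+=\langle\varphi,r\rangle+o_P(1).$$

Since $|\mathbf u|\le s$ gives a residual radius of at most $\rho$, the claim follows. ∎

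By (ii) and continuity in $\beta$, fits exist with probability tending to one.

**Lemma B.2 (Limits of fits).** *Every subsequence of sample sizes has a further subsequence along which the following holds almost surely. We have $\zeta_n\to0$, and $\limsup V_n(\varepsilon_n)\le V(\varepsilon)$ whenever $\varepsilon_n\to\varepsilon>0$. Any sequence of fits at such radii has a subsequence along which*

$$(\hat t,\hat s)\to(t,s),\qquad r_{\hat\beta}\to r\text{ in }L^1,\qquad\hat\varphi\to\varphi\text{ in }L^2,$$

*where $(t,s,J,r)$ is an optimal configuration for $\varepsilon$. If $f$ is its density from Proposition 3.1, then also $V_n(\varepsilon_n)\to H(f)$, $Q_{\hat f}\to Q_f$ locally uniformly, and $\hat f\to f$ uniformly.*

*Proof.* Choose countably many configurations whose values have infimum $V$ at every rational radius. By concavity, the same holds at every radius. Pass to a subsequence on which $\zeta_n$ and the corresponding errors in Lemma B.1(iii) tend to zero almost surely. This gives the first assertion.

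Lemma B.1(ii) now bounds $\hat\beta$, and Lemma B.1(i) bounds $\|r_{\hat\beta}\|$. By (2), $\|\hat\varphi\|\le1/\varepsilon_n$. Extract a subsequence along which $(\hat t,\hat s)$ converges, $r_{\hat\beta}\to r$ almost everywhere and in $L^1$, and $\hat J\to J$ uniformly and weakly in $H_0^1$. Fatou's lemma gives (10). The limit $J$ is nonzero because $-\int\log\hat J$ is bounded above.

Each of $\int J\,dr$, $\|\varphi\|$ and $-\int\log J$ is lower semicontinuous along this sequence. The limit is therefore optimal, and each term converges. In particular, $\hat\varphi\to\varphi$ strongly.

Finally, $1/\hat J\to1/J$ locally uniformly, with a uniform bound from (8), and the means converge. Hence $Q_{\hat f}\to Q_f$ locally uniformly, and $\hat f=\hat J\circ Q_{\hat f}^{-1}\to f$ uniformly. ∎

## C Theory: the limit problem

Fix an optimal configuration, and freeze its coordinate $t$. Put $\xi=\theta-t\cdot g$. Let $p_s=e^{-U_s}$, $Q_s$ and $I_s$ be the density, quantile function and Fisher information of $\xi+sZ$. Put $J_s=p_s\circ Q_s$ and $\varphi_s=-J_s'$.

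### C.1 Facts about Gaussian smoothing

For $s>0$,

$$Q_s'=\frac1{J_s},\qquad\varphi_s'=\frac{U_s''(Q_s)}{J_s},\qquad\|\varphi_s\|^2=I_s,\qquad\partial_sQ_s=s\varphi_s.$$

The last identity is the heat equation. It holds in $L^2$, because $\varphi_s$ is pointwise continuous in $s$ and has continuous norm. Direct differentiation gives

$$U_s''(y)=s^{-2}-s^{-4}\operatorname{Var}(\xi\mid\xi+sZ=y)<s^{-2}.\tag{11}$$

Next, $s^2I_s=\mathbb E[\mathbb E(Z\mid\xi+sZ)^2]$. This tends to zero as $s\to0$, because $\xi$ has a density and so $(Z,\xi+sZ)\to(Z,\xi)$ in total variation. Integrating $\partial_sQ_s$ gives

$$\|Q_s-Q_0\|=o(s).\tag{12}$$

Under Assumption 2.2, $p_s$ is log-concave by Prékopa's theorem. Also, $p_s(y)\exp\big(y^2/2(\omega^2+s^2)\big)$ is a mixture of log-convex functions, as one sees by completing the square. Hence

$$0\le U_s''\le1/\Lambda_s,\qquad\Lambda_s=\omega^2+s^2.\tag{13}$$

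By analyticity, $U_s''>0$ almost everywhere. The heat-flow identities

$$\partial_sH(p_s)=sI_s,\qquad\partial_sI_s=-2s\int(U_s'')^2p_s$$

(Stam, 1959; Villani, 2000) give $\partial_s(s^2I_s)=2s\int U_s''(1-s^2U_s'')p_s>0$. So under Assumption 2.2, $s^2I_s$ is strictly increasing. Its limit at infinity is $1$, by (11) and the Cramér–Rao inequality.

### C.2 Arbitrary simulators

For the optimal configuration, put $\tau=\rho/\|\varphi\|$ and $T=\rho\|\varphi\|+\chi\varepsilon^2-\gamma$.

**Lemma C.1.** *We have $s>0$, and there is $\kappa>0$ such that*

$$\gamma-\chi\varepsilon^2\kappa/\tau\le\sqrt{\gamma s^2I_s}.\tag{14}$$

*If $T\ge0$, then $\kappa\le\tau$ and $\sqrt\gamma\,s\le\rho$. In that case, $\nu_{t,s}$ is dominated in convex order by the law with quantile function $r+\tau\varphi$.*

*Proof.* **Step 1: optimality conditions.** No constant $r$ satisfies (10), because $\operatorname{Var}(\xi+sZ)>\gamma s^2$.

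Suppose that $s=0$. Increase $s$ slightly, and take for $r$ the function $Q_s$ contracted towards its mean by the distance $\sqrt\gamma s$. By (12), this lowers $\langle\varphi,r\rangle$ by an amount of order $s$. The radius $\rho$ changes by $O(s^2)$, so optimality is contradicted. Hence $s>0$.

Now fix $J$ and optimise over $(s,r)$ subject to $\frac12(\|r-Q_s\|^2-\gamma s^2)\le0$. A Lagrange multiplier exists, because moving $r$ towards $Q_s$ strictly decreases an active constraint. If the multiplier were zero, $r$ would minimise $\int J\,dr$ and so be constant. Call the multiplier $1/\kappa>0$. The constraint is then active, and

$$\langle r+\kappa\varphi-Q_s,\ \tilde r-r\rangle\ge0\quad\text{for all nondecreasing }\tilde r\in L^2,$$

$$D:=\langle Q_s-r,\varphi_s\rangle=\gamma-\chi\varepsilon^2\kappa/\tau.\tag{15}$$

Equation (15) is the derivative in $s$, using $\|\varphi\|\,\partial_s\rho=\chi\varepsilon^2s/\tau$. The Cauchy–Schwarz inequality gives (14).

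Put $\psi=(Q_s-r)/\kappa$ and $\Psi(u)=-\int_0^u\psi$. Test the variational inequality with $r\pm1$, $r+\mathbf 1_{(u,1)}$, $0$ and $2r$. This gives

$$\Psi(1)=0,\qquad\Psi\le J,\qquad\Psi=J\ \text{ on }S=\operatorname{supp}dr.$$

By Lemma A.1, $r$ is locally Lipschitz, $\Psi$ is concave, and $\psi=\varphi$ on $S$. By (7), $\|\psi\|\le\|\varphi\|$.

If $\kappa\le\tau$, the remaining conclusions follow. Indeed, $\sqrt\gamma s=\kappa\|\psi\|\le\tau\|\varphi\|=\rho$, and

$$\int_0^uQ_s=\int_0^ur-\kappa\Psi(u)\ge\int_0^u(r+\tau\varphi),$$

with equality at $u=1$. The latter is the convex order. It remains to show that $\kappa>\tau$ forces $T<0$.

**Step 2: comparing the penalty with the degrees of freedom.** Define

$$m=1-J_sr',\qquad\tilde m=\tau J\varphi'.$$

By (6), $\int m=D$ and $\int\tilde m=\rho\|\varphi\|$. Locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Applying this on $S$ and to (9) gives, almost everywhere,

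$$m=\begin{cases}\dfrac{\kappa\varphi'}{r'+\kappa\varphi'},&r'>0,\\[2mm]1,&r'=0,\end{cases}\qquad\tilde m=\begin{cases}\dfrac{\tau\varphi'}{r'+\tau\varphi'},&\varphi'>0,\\[2mm]0,&\varphi'=0.\end{cases}$$

Suppose that $\kappa>\tau$. Then $\tilde m\le m$, so (15) gives $T\le\chi\varepsilon^2(1-\kappa/\tau)\le0$.

**Step 3: excluding equality.** Suppose in addition that $T=0$. Then $\chi=0$, and $m=\tilde m$ is almost everywhere the indicator of $N=\{r'=0\}$. In particular, $N$ has measure $\gamma=\tau\|\varphi\|^2$. Set

$$\lambda=\|\psi\|/\|\varphi\|\in(0,1],\qquad M=\kappa J_s/\tau.$$

Then $\lambda^2=\tau s^2/\kappa^2$. Almost everywhere on $N$,

$$-J''=\frac1{\tau J},\qquad-\Psi''=\frac1{\tau M},\qquad-M''<\frac1{\lambda^2\tau M},\tag{16}$$

where the last inequality is (11).

Consider a component of $(0,1)\setminus S$. On it, (16) holds everywhere, and $\lambda^2M-\Psi$ is convex. At an endpoint inside $(0,1)$, the nonnegative function $J-\Psi$ vanishes together with its derivative. Its one-sided second derivative is therefore nonnegative, which gives $M\le J=\Psi$ there. At an endpoint $0$ or $1$, we have $M=\Psi=0$. Hence $\lambda^2M\le\Psi$ on the whole component, and

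$$(\Psi-\lambda J)''\le\frac{\lambda^2}\tau\Big(\frac1{\lambda J}-\frac1\Psi\Big).$$

This rules out a negative minimum of $\Psi-\lambda J$ in the component.

So $\Psi\ge\lambda J$ on $(0,1)$. Since $\|\psi\|=\lambda\|\varphi\|$, inequality (7) forces $\Psi=\lambda J$. The set $S$ is nonempty, so $\lambda=1$ and $\Psi=J$. By (16), $M=J$ almost everywhere on $N$, and therefore $M''=J''$ almost everywhere on $N$. This contradicts the strict inequality in (16). ∎

### C.3 Log-concave simulators

Now suppose that Assumption 2.2 holds, together with the limiting consequence of (4),

$$\chi\varepsilon^2\sqrt{1+|t|^2}\le\omega(\gamma-\chi\varepsilon^2).$$

Put $\eta=\chi\varepsilon^2/\gamma$, which is then less than $1$. The inequality $\sqrt\gamma s\le\rho(s)$ is equivalent to $s\le s_0$, where

$$s_0^2=\frac{\varepsilon^2(1+\chi|t|^2)}{\gamma(1-\eta)}.$$

The assumed condition gives

$$s^2/(1-\eta)\le\Lambda_s\qquad\text{for }s\le s_0.\tag{17}$$

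**Lemma C.2.** *For the optimal configuration:*

*(i) If $T=0$, then $s=s_0$ and $f=p_s$.*

*(ii) If $T>0$, then $J$ is strictly concave and $Q_f=Q_s+\Delta\varphi$ for some $\Delta>0$.*

*(iii) If $\chi=0$ and $T<0$, then $H(f)<H(p_s)$.*

*Proof.* In Steps 1–4 we assume that the optimal configuration satisfies

$$s\le s_0,\qquad s^2I_s\ge\gamma(1-\eta)^2.\tag{18}$$

By Lemma C.1, this holds whenever $T\ge0$. By monotonicity, it implies $s_0^2I_{s_0}\ge\gamma(1-\eta)^2$.

**Step 1: a relaxation.** For every configuration, the Cauchy–Schwarz inequality gives

$$F(J,r,\rho(s))\ge\tilde F(s,J):=F\big(J,Q_s,\rho(s)-\sqrt\gamma s\big).\tag{19}$$

Equality holds exactly when $r=Q_s-\sqrt\gamma s\,\varphi/\|\varphi\|$. We minimise $\tilde F$ over $[0,s_0]\times\mathcal J$, and will show that this choice of $r$ is then nondecreasing.

A minimiser exists. By Proposition 3.1, $\min_J\tilde F(s,J)$ is attained and continuous on $[0,s_0)$. It is lower semicontinuous and attained at $s_0$, because

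$$F(J,Q_s,0)=\int(J/J_s-\log J-1)\ge H(p_s),$$

with equality exactly at $J=J_s$. By (12), no minimiser has $s=0$.

Until the end of Step 3, let $(s,J)$ be any minimiser of $\tilde F$, and define

$$\kappa=\sqrt\gamma s/\|\varphi\|,\qquad\tau=\rho(s)/\|\varphi\|,\qquad\Delta=\tau-\kappa\ge0.$$

Differentiating in $s$ gives

$$\kappa\langle\varphi,\varphi_s\rangle\le\gamma(1-\eta\kappa/\tau),\qquad\text{with equality if }s<s_0.\tag{20}$$

If $s=s_0$, then $J=J_s$ and the left side is $\sqrt{\gamma s_0^2I_{s_0}}$. In both cases,

$$\kappa\langle\varphi,\varphi_s\rangle\ge\gamma(1-\eta).\tag{21}$$

**Step 2: a comparison principle.** Let $\lambda\in(0,1]$ solve $\Delta\lambda^2=\Lambda_s(1-\lambda)$. We claim that

$$\lambda J_s\le J\le J_s,\qquad\Delta\varphi'=\frac1J-\frac1{J_s},\qquad\varphi'\le\frac\lambda{\Lambda_sJ_s}.\tag{22}$$

For $\Delta=0$, this follows from $J=J_s$ and (13).

For $\Delta>0$, comparing directional derivatives shows that $J$ minimises

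$$\mathcal E(K)=\int\Big(\frac K{J_s}-\log K\Big)+\frac\Delta2\|K'\|^2$$

over $\mathcal J$. Let $K$ be the unique minimiser of $\mathcal E$ over all nonnegative functions in $H_0^1$. It exists by the direct method.

Put $y=(K-J_s)_+$. Replacing $K$ by $K-y$ does not increase the first term. It lowers $\|K'\|^2$ by $2\int y\,d\varphi_s+\|y'\|^2\ge0$. By uniqueness, $K\le J_s$.

Next put $y=(\lambda J_s-K)_+$. Convexity and (13) give

$$\mathcal E(K+y)-\mathcal E(K)\le\int y\Big(\frac{1-1/\lambda}{J_s}+\Delta\lambda\varphi_s'\Big)\le0.$$

By uniqueness, $K\ge\lambda J_s$.

Thus $K$ is positive on $(0,1)$ and satisfies the Euler–Lagrange equation $-\Delta K''=1/K-1/J_s\ge0$. It is therefore concave, so $K=J$. The last bound in (22) follows from the first two and the definition of $\lambda$.

**Step 3: the relaxation is exact.** By (6) and (22), $\|\varphi\|^2=\int J\,d\varphi\ge\lambda\langle\varphi_s,\varphi\rangle$. With (21), this gives

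$$\gamma s^2=\kappa^2\|\varphi\|^2\ge\kappa\lambda\gamma(1-\eta).$$

By (17), $\kappa\lambda\le\Lambda_s$. Hence

$$(Q_s-\kappa\varphi)'\ge\frac{1-\kappa\lambda/\Lambda_s}{J_s}\ge0.$$

So the minimum of $\tilde F$ is the value of a configuration.

**Step 4: proof of (i) and (ii).** Return to the given optimal configuration, which has $s\le s_0$. By Step 3 and (19), its pair $(s,J)$ minimises $\tilde F$, and $r=Q_s-\kappa\varphi$. In particular, $f$ and $p_s$ have the same mean. Integrating the equation in (22) gives $Q_f=Q_s+\Delta\varphi$.

If $s=s_0$, then $\Delta=0$ and $f=p_s$. By (20) and (21), $\rho\|\varphi\|=\kappa\langle\varphi,\varphi_s\rangle=\gamma(1-\eta)$. That is, $T=0$.

If $s<s_0$, then $\Delta>0$. Almost everywhere on $\{J=J_s\}$, we have $\varphi_s'=\varphi'=0$, so this set is null. Therefore $\varphi'>0$ almost everywhere, and $J$ is strictly concave. The measure $dr$ is nonzero and absolutely continuous, so (2) and (21) give

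$$\rho\|\varphi\|=1-\int J\,dr>1-\int J_s\,dr=\kappa\langle\varphi_s,\varphi\rangle\ge\gamma(1-\eta).$$

That is, $T>0$. This proves (i) and (ii). It also shows that (18) implies $T\ge0$.

**Step 5: proof of (iii).** For $\chi=0$, inequality (14) gives $s^2I_s\ge\gamma$. If $T<0$, then (18) fails, so $s>s_0$ and $\sqrt\gamma s>\rho$.

Put $\kappa_1=\sqrt\gamma s/\sqrt{I_s}\le s^2$. By (11), $(t,s,J_s,Q_s-\kappa_1\varphi_s)$ is a configuration. Comparing values gives

$$H(f)\le H(p_s)-(\sqrt\gamma s-\rho)\sqrt{I_s}<H(p_s).\qquad∎$$

## D Proofs of the main results

### Proof of Theorem 4.1

By the subsequence criterion for convergence in probability, we may work along a subsequence on which Lemma B.2 applies and the hypotheses hold almost surely for large $n$. It then suffices to verify each conclusion along the convergent subsequences of fits that the lemma provides.

Along these, $T_n\to T$. Since $s>0$, we also have $\hat p\to p_s$ pointwise, in $L^1$ and in $W_2$. The densities $\hat f$ are uniformly bounded, so Fatou's lemma and Gibbs' inequality give

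$$\liminf\mathcal L(\hat q;P)\ge-\int p_s\log f\ge H(p_s).\tag{23}$$

(a) Here $T\ge0$. Lemmas B.1(i) and C.1 give

$$\limsup W_2(\hat p,\mu_{\hat\beta})\le\sqrt\gamma s\le\rho.$$

The risk bound follows from (3), since $\hat\tau\ge\varepsilon_n^2$. The quantile function of $\hat\nu^\star$ tends to $r+\tau\varphi$ in $L^1$. The second assertion therefore follows from the convex order in Lemma C.1.

(b) Lemma C.2(i) gives $f=p_s$. By Scheffé's lemma, $\int|\hat f-\hat p|\to0$, and this quantity bounds the coverage error at every level. The statement about the risk follows from (a), (23) and $V_n\to H(f)$.

(c) Let $\alpha_n\to\alpha\in[\delta,1-\delta]$. The region $R_{\alpha_n}$ has the form $[Q_{\hat f}(u_n),Q_{\hat f}(v_n)]$, where $v_n-u_n=1-\alpha_n$ and $\hat J(u_n)=\hat J(v_n)$. Any limit $(u,v)$ satisfies $v-u=1-\alpha$ and $J(u)=J(v)$.

Hence $0<u<v<1$, and strict concavity gives $\varphi(u)<0<\varphi(v)$. By Lemma C.2(ii),

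$$Q_f(u)<Q_s(u)<Q_s(v)<Q_f(v).$$

Since $p_s>0$, the limiting coverage strictly exceeds $1-\alpha$.

(d) Lemma C.2(iii) and (23) give $\liminf(\mathcal L(\hat q;P)-V_n)>0$.

Let $L_\alpha$ be the length of a shortest interval of $f$-mass $1-\alpha$. Suppose that, for every $\alpha$, some interval of length $L_\alpha$ had $p_s$-mass at least $1-\alpha$. Then $p_s$ would majorise $f$, and the Hardy–Littlewood–Pólya inequality would give $H(p_s)\le H(f)$. This contradicts Lemma C.2(iii).

So for some $\alpha$, the largest $p_s$-mass of an interval of length $L_\alpha$ is less than $1-\alpha$. The fitted regions at this level have length at most $L_\alpha+o(1)$. Therefore $\limsup C_\alpha(\hat q)<1-\alpha$. ∎

### Proof of Corollary 4.2

Let $\sigma_n$ be the sample standard deviation of the $\theta_i$. Taking $\beta=0$ and a Gaussian $f$ gives

$$V_n(\varepsilon)\le\tfrac12\log\big(2\pi e(\sigma_n+\varepsilon)^2\big).\tag{24}$$

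(i) With probability tending to one, Lemma B.1(ii) gives $V_n(\varepsilon)\ge\max\{\log c_0,\log\varepsilon\}$ for all $\varepsilon$. The function $V_n$ is concave, and hence continuous. Since $0<\gamma+\delta<1$, comparison with $\varepsilon=1$ through (24) shows that (5) has minimisers and that they lie in a fixed compact set.

For any fit at $\hat\varepsilon_\delta$, that radius also minimises the criterion with $(\hat\beta,\hat J)$ held fixed. Differentiating in $\varepsilon$ gives $T_n=\delta$.

(ii) For $\chi=0$, condition (4) is automatic. For $\chi=1$, the equation $T_n=0$ reads

$$k/n-\varepsilon^2=\varepsilon\sqrt{(1+|\hat\beta|^2)I(\hat f)}.$$

This gives the stated equivalence, and also $\varepsilon^2<k/n$. Stam's inequality $I(f)\ge2\pi e\,e^{-2H(f)}$, together with (24) and $H(\hat f)=V_n$, gives $I(\hat f)\ge(\sigma_n+\varepsilon)^{-2}$. So (4) holds whenever $\varepsilon(\sigma_n+\varepsilon)\le\omega$, and the sufficient condition follows.

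(iii) Let $\mathsf h(\sigma)=H(\xi+\sigma Z)$, where $\xi$ is the regression error. By Appendix C.1, $s_*$ exists and is the unique minimiser of $\mathsf h(\sigma)-\gamma\log\sigma$.

Consider any limit $(t,s)$ of the fits. By Lemma C.2(i), its radius is $\sqrt\gamma s$ and its value is $\mathsf h(\sigma)$, where $\sigma^2=s^2+|t-b|^2$.

At the radius $\sqrt\gamma s_*$, take $t=b$. By (11), the tuple $(b,s_*,J_{s_*},Q_{s_*}-s_*^2\varphi_{s_*})$ is a configuration, and its value is $\mathsf h(s_*)$. Minimality in (5) therefore gives

$$\mathsf h(\sigma)-\gamma\log s\le\mathsf h(s_*)-\gamma\log s_*.$$

Since $s\le\sigma$, this forces $s=\sigma=s_*$. The error in (iii) equals $\hat s^2+|\hat t-b|^2$, which therefore tends to $s_*^2$. ∎
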